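\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Minimal Clustering in Gaussian Latent Position Models:\\ a Sharp Bound and its Stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Latent Position Models with a Gaussian connection function and an arbitrary distribution of the latent positions. For normal positions in dimension $d$, with largest edge probability $\tau$, the clustering coefficient is known to approach $\tau3^{-d/2}$ in sparse networks. We prove that this value is a lower bound for every latent distribution, and obtain similar sharp bounds for cycles and cliques. We then show that nearly minimal clustering determines the other local statistics. If expected degrees are bounded and the coefficient is within relative distance $\eps$ of the bound, the degree distribution determines the expected number of copies per node of any connected graph $H$. The error is at most of order $\eps^{\min\{1,3R(H)/2\}}$, up to logarithms, where $R(H)$ is the smallest effective resistance between two nodes of $H$. This exponent is optimal for every $H$ other than a star, for which there is no error. For the logistic connection function, we prove the analogous bound for a degree-weighted clustering coefficient when the intercept is nonpositive, and show that it fails in the plane when the intercept is large.
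\end{abstract}

\section{Introduction}
Social networks tend to be transitive: two actors with a common friend are often friends themselves. The usual measure of this tendency is the global clustering coefficient $\C$, the probability that the ends of a two-step path are linked.

Latent Position Models (LPMs) explain transitivity by placing the actors in an unobserved Euclidean space, where nearby actors are more likely to be linked (Hoff et al.\ 2002). Rastelli, Friel and Raftery (2015) made these models tractable by using a Gaussian connection function, with height $\tau$ and squared range $\varphi$. For normal positions with variance $\gamma$ in dimension $d$, they found that
\begin{equation}\label{rfr}
\C=\tau\left(\frac{\gamma+\varphi}{3\gamma+\varphi}\right)^{d/2},
\end{equation}
which decreases to $\tau3^{-d/2}$ in the sparse limit $\gamma/\varphi\to\infty$. They fitted the model by matching this formula to data, and so do Wang and Smith (2025). In applications, however, the positions are often given other distributions, such as the normal mixtures of Handcock et al.\ (2007). Rastelli et al.\ left the further analytic study of that extension open.

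Related results also rely on regularity of the positions. Clustering has been analysed for uniform positions under several connection functions (Dall and Christensen 2002; Bogu\~n\'a et al.\ 2020), and has been used to infer the dimension (Friedrich et al.\ 2024). In random geometric graphs with a fixed density and a vanishing radius, subgraph counts factorise asymptotically into a moment of the density and a geometric constant (Penrose 2003, Chapter 3). These results do not cover distributions that vary on the scale of a single edge, or that have atoms.

In this paper we determine how far \eqref{rfr} can be moved by changing the latent distribution. Our first result is that no distribution goes below $\tau3^{-d/2}$.

Our main result describes the models that come close to this bound. With bounded expected degrees, their expected counts of all small connected subgraphs are approximately determined by the degree distribution. Thus one statistic controls all the others, as the number of four-cycles does for the quasi-random graphs of Chung et al.\ (1989). We find the optimal exponent in this approximation for every subgraph, in terms of its effective resistances. To our knowledge, both results are new.

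Several of the tools are classical. The proofs of the lower bounds are short, and are related to the Gaussian domination inequality for spin systems of Fr\"ohlich et al.\ (1976), whose trace argument we use for cycles. The link between Gaussian graph integrals and spanning trees is familiar from cluster expansions (Uhlenbeck and Ford 1962). The main proof combines a sum-of-squares identity for the excess clustering with the three-lines estimate for the backward heat equation and the resistance identity of Foster (1949).

Section \ref{sec:model} defines the models, and Section \ref{sec:results} states the main results. Section \ref{sec:sparse} applies them to sparse networks and to normal mixtures. Section \ref{sec:other} deals with other connection functions, and Section \ref{sec:conc} lists open questions. Proofs are in the Appendix.

\section{Latent Position Models}\label{sec:model}
\subsection{Notation and model assumptions}
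We consider undirected graphs without self-edges on $n$ nodes.

\paragraph{A1.} The positions $Z_1,\dots,Z_n$ are independent, with a common Borel probability distribution $\mu$ on $\R^d$, $d\ge1$. No density or moment is required.

\paragraph{A2.} Given the positions, edges are independent, and nodes $i$ and $j$ are linked with probability $r(Z_i-Z_j)$.

\paragraph{A3.} The connection function is Gaussian: $r(x)=\tau\exp\{-|x|^2/(2\varphi)\}$, with $0<\tau\le1$ and $\varphi>0$.

\medskip
The Gaussian LPM of Rastelli et al.\ is the case where $\mu$ is a spherical normal distribution. Their Gaussian Latent Position Cluster Model (LPCM) adds the following assumption to \textbf{A1}--\textbf{A3}.

\paragraph{A4.} The distribution $\mu$ is a mixture of $G$ normal distributions, with weights $\pi_j>0$, means $m_j$ and covariance matrices $\gamma_jI_d$.

\medskip
Let $\theta(z)=\int r(z-y)\,\mu(dy)$ and $\theta^*=\sup_{z\in\R^d}\theta(z)$. The average degree is $\bar k=(n-1)\E\theta(Z_1)$, and $k^*=(n-1)\theta^*$ is the largest expected degree at any location.

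\subsection{Motifs}
A \emph{motif} is a connected simple graph $H$ on the nodes $1,\dots,v$, with $v\ge3$. The probability that all its edges are present in the network is
\[
t(H)=\E\prod_{ij\in H}r(Z_i-Z_j).
\]
We write $K_v$ for the complete graph and $S_v$ for the star on $v$ nodes. As in \eqref{rfr}, the clustering coefficient of the model is $\C=t(K_3)/t(S_3)$.

The expected number of labelled copies of $H$ per node, not necessarily induced, is
\[
M(H)=(n-1)\cdots(n-v+1)\,t(H).
\]
In particular $M(S_v)=\E[D(D-1)\cdots(D-v+2)]$ is a factorial moment of the degree $D$ of a node. All our results concern these model quantities.

Let $e(H)$ be the number of edges of $H$ and $\kappa(H)$ its number of spanning trees. Let $L_H$ be its Laplacian matrix, with pseudoinverse $L_H^+$. When each edge is a unit resistor, the effective resistance between $i$ and $j$ is $R_{ij}(H)=(\mathbf e_i-\mathbf e_j)^tL_H^+(\mathbf e_i-\mathbf e_j)$. We define
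\[
R(H)=\min_{i\ne j}R_{ij}(H),\qquad \rho(H)=\min\left\{1,\tfrac32R(H)\right\}.
\]

\section{Theoretical results}\label{sec:results}
\subsection{Clustering coefficient}
\begin{theorem}\label{thm:floor}
Under \textbf{A1}--\textbf{A3}, for every latent distribution,
\[
\C>\tau3^{-d/2}.
\]
\end{theorem}
The proof is in Appendix \ref{app:floor}. Clearly $\C\le\tau$, with equality for a point mass. Together with \eqref{rfr}, this shows that the attainable values of $\C$ form exactly the interval $(\tau3^{-d/2},\tau]$.

\begin{remark}
The theorem restricts the parameters without any assumption on the positions, since it gives $d>2\log(\tau/\C)/\log3$. For example, Rastelli et al.\ report a coefficient of $0.191$ for the Florentine marriage network. Every planar model satisfying \textbf{A1}--\textbf{A3} that matches this value has $\tau<0.573$.
\end{remark}

\subsection{Cycles and cliques}
\begin{theorem}\label{thm:higher}
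Assume \textbf{A1}--\textbf{A3}. Let $F$ be a cycle or a complete graph, and let $H$ be a connected spanning subgraph of $F$. Then
\begin{equation}\label{higher}
\frac{t(F)}{t(H)}\ \ge\ \tau^{e(F)-e(H)}\left(\frac{\kappa(H)}{\kappa(F)}\right)^{d/2}.
\end{equation}
The bound is approached by normal positions as $\gamma/\varphi\to\infty$.
\end{theorem}
The proof is in Appendix \ref{app:higher}. In particular, the ends of a path on $v$ nodes are linked with conditional probability at least $\tau v^{-d/2}$.

\subsection{Models close to the bound}
We measure the excess clustering by
\[
\eps=1-\frac{\tau3^{-d/2}}{\C}\in(0,1).
\]
For a motif $H$ on $v$ nodes, put
\[
\mathrm{err}(H)=\left|\,t(H)-\tau^{e(H)-v+1}\kappa(H)^{-d/2}\,t(S_v)\right|.
\]
This is the error made when $t(H)$ is predicted from $\tau$, $d$ and one moment of the degrees. It vanishes when $H$ is a star.

\begin{theorem}\label{thm:stab}
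Assume \textbf{A1}--\textbf{A3}, and let $H$ be a motif on $v$ nodes.
\begin{enumerate}
\item[(a)] There is a constant $c$, depending only on $d$ and $v$, such that for every latent distribution
\[
\mathrm{err}(H)\le c\,(\theta^*)^{v-3}\,t(S_3)\,\eps^{\rho(H)}\{\log(3/\eps)\}^{c}.
\]
\item[(b)] Suppose that $H$ is not a star, and fix $d$, $\tau$ and $\varphi$. There are $c'>0$ and a sequence of latent distributions along which $\eps\to0$, $k^*\le3\bar k$ and
\[
\mathrm{err}(H)\ge c'\,(\theta^*)^{v-3}\,t(S_3)\,\eps^{\rho(H)}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendices \ref{app:stab} and \ref{app:sharp}. Table \ref{tab} gives some exponents.

\begin{table}[htb]
\centering
\caption{Optimal exponents in Theorem \ref{thm:stab}.}\label{tab}
\begin{tabular}{lccc}\toprule
Motif $H$ & $\kappa(H)$ & $R(H)$ & $\rho(H)$\\ \midrule
Tree other than a star & $1$ & $1$ & $1$\\
Cycle on $v$ nodes & $v$ & $(v-1)/v$ & $1$\\
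Complete bipartite graph $K_{3,3}$ & $81$ & $5/9$ & $5/6$\\
Two triangles sharing an edge & $8$ & $1/2$ & $3/4$\\
Complete graph $K_v$ & $v^{v-2}$ & $2/v$ & $3/v$\\ \bottomrule
\end{tabular}
\end{table}

\begin{remark}
The exponent can be understood by adding a ripple of frequency $k$ to a flat latent density. The pair $i,j$ in a motif responds with strength $q^{R_{ij}}$, where $q=e^{-\varphi k^2/2}$. Triangles respond with strength $q^{2/3}$, so a motif with a resistance below $2/3$ detects fine structure that triangles almost miss. Part (a) shows that no latent distribution does more than a single ripple, apart from constants and logarithms.
\end{remark}

\section{Properties of sparse networks}\label{sec:sparse}
We now let $n\to\infty$ under the following assumption.

\paragraph{A5.} The parameters $d$ and $\tau$ are fixed, while $\mu$ and $\varphi$ may depend on $n$. Moreover $k^*$ is bounded and $\bar k$ is bounded away from zero.

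\subsection{Clustering determines the motif counts}
\begin{corollary}\label{cor}
Under \textbf{A1}--\textbf{A3} and \textbf{A5}, the following statements are equivalent:
\begin{itemize}
\item $\C\to\tau3^{-d/2}$.
\item For every $v\ge3$ and every motif $H$ on $v$ nodes,
\[
M(H)=\tau^{e(H)-v+1}\kappa(H)^{-d/2}\,\E[D(D-1)\cdots(D-v+2)]+o(1).
\]
\end{itemize}
\end{corollary}
Indeed, since $t(S_3)\le(\theta^*)^2$, Theorem \ref{thm:stab} bounds the error by $c(k^*)^{v-1}\eps^{\rho(H)}\{\log(3/\eps)\}^c$. For the converse, take $H=K_3$ and use $M(S_3)\ge\bar k^2(n-2)/(n-1)$.

\subsection{Mixtures of normal distributions}
One might expect the clusters of an LPCM to raise the clustering coefficient. The next result shows how many are needed.

\begin{proposition}\label{prop:mix}
Under \textbf{A1}--\textbf{A4} there is a constant $c$, depending only on $d$, such that
\[
\eps\le c\left(\frac{k^*}{\bar k}\right)^2\left(\frac{G\,k^*}{\tau(n-1)}\right)^{\min\{1,2/d\}}.
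\]
\end{proposition}
The proof is in Appendix \ref{app:mix}, where we also show that the order is attained for $d\ge2$.

Under \textbf{A5}, every Gaussian LPCM with $G=o(n)$ therefore satisfies both statements of Corollary \ref{cor}, whatever its weights, means and variances. In the plane, a limiting coefficient above $1/3$ then requires a number of components at least proportional to the number of nodes.

\section{Other connection functions}\label{sec:other}
For a positive, even and integrable connection function, the counterpart of $\tau3^{-d/2}$ is
\[
\C_\infty=\frac{\int r\,(r*r)}{\left(\int r\right)^2}.
\]
Let $\C(z)$ be the conditional probability that two neighbours of a node at $z$ are linked. The coefficient $\C$ averages $\C(Z_1)$ with weights $\theta(Z_1)^2$. We also consider the degree-weighted coefficient
\[
\C'=\frac{\E[\theta(Z_1)\,\C(Z_1)]}{\E\theta(Z_1)}.
\]
Both coefficients tend to $\C_\infty$ for uniform positions on a growing cube.

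\begin{proposition}\label{prop:other}
Assume \textbf{A1} and \textbf{A2}.
\begin{enumerate}
\item[(a)] Suppose that $r$ is integrable and $r(x)=\int_0^\infty e^{-|x|^2/(2s)}\,\lambda(ds)$ for a nonzero positive measure $\lambda$. Then $\C'\ge\C_\infty$ for every latent distribution.
\item[(b)] The same inequality holds for the logistic function $r(x)=1/(1+e^{\beta|x|-\alpha})$ with $\beta>0$ and $\alpha\le0$.
\item[(c)] For the logistic function with $d=2$, $\beta>0$ and $\alpha$ sufficiently large, some latent distribution has both $\C<\C_\infty$ and $\C'<\C_\infty$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:other}. Rastelli et al.\ argued that the Gaussian and logistic models have analogous properties. For minimal clustering, the validity of this analogy depends on the intercept.

\section{Conclusions}\label{sec:conc}
With a Gaussian connection function, the sparse limit $\tau3^{-d/2}$ found for normal positions is the infimum of the clustering coefficient over all latent distributions. When expected degrees are bounded, the distance from this infimum controls every expected motif count, with an optimal exponent given by effective resistance.

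Three questions remain open. We have not determined whether the logarithm in Theorem \ref{thm:stab} is ever needed. We do not know whether Proposition \ref{prop:other}(a) holds for $\C$ as well as for $\C'$. Finally, we do not know whether the unweighted average $\E\,\C(Z_1)$ satisfies the bound of Theorem \ref{thm:floor}.

\appendix
\section{Appendix: proofs}
\subsection{A Gaussian representation}
Under \textbf{A3} we rescale the latent space so that $\varphi=1$. Let $g_s$ be the density of $N(0,sI_d)$, and put
\[
f_s=g_s*\mu,\qquad f=f_{1/3},\qquad \Lambda=\sup f_1.
\]
Then $\theta=\tau(2\pi)^{d/2}f_1$ and $f\le3^{d/2}f_1\le3^{d/2}\Lambda$. We normalise the motif probabilities by
\begin{equation}\label{norm}
N(H)=\frac{\kappa(H)^{d/2}}{\tau^{e(H)}(2\pi)^{(v-1)d/2}}\;t(H).
\end{equation}
A vector is called \emph{balanced} if its entries sum to zero. We write $J$ for the matrix of ones, and $\succeq$ for the positive semidefinite order. For a positive definite $v\times v$ matrix $\Sigma$, let $\Gamma_\Sigma$ be the density of a centred Gaussian vector $(\xi_1,\dots,\xi_v)\in(\R^d)^v$ with covariance $\Sigma\otimes I_d$.

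\begin{lemma}\label{lem:rep}
If $a^t\Sigma a=a^tL_H^+a$ for all balanced $a$, then
\[
N(H)=\int_{\R^d}(\Gamma_\Sigma*\mu^{\otimes v})(u,\dots,u)\,du.
\]
\end{lemma}
\begin{proof}
The integral $\int\Gamma_\Sigma(u-x_1,\dots,u-x_v)\,du$ is the density of $(\xi_i-\xi_v)_{i<v}$ at $(x_v-x_i)_{i<v}$. In each coordinate, the precision matrix of this vector is $L_H$ with its last row and column removed. Its determinant is $\kappa(H)$, by the matrix-tree theorem. The density is therefore
\[
\kappa(H)^{d/2}(2\pi)^{-(v-1)d/2}\prod_{ij\in H}e^{-|x_i-x_j|^2/2}.
\]
Integrating against $\mu^{\otimes v}$ gives \eqref{norm}.
\end{proof}

For $K_v$ we can take $\Sigma=I_v/v$, while the star is computed directly:
\begin{equation}\label{cliquestar}
N(K_v)=\int f_{1/v}^{\,v}\,du,\qquad N(S_v)=\int f_1^{\,v-1}\,d\mu.
\end{equation}
If $\Sigma\succeq\diag(s_1,\dots,s_v)$ with all $s_k>0$, we can split $\xi$ into two independent Gaussian vectors. This gives
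\begin{equation}\label{split}
(\Gamma_\Sigma*\mu^{\otimes v})(u_1,\dots,u_v)=\E\prod_k(g_{s_k}*\mu)(u_k+\eta_k),
\end{equation}
where $\eta$ is centred Gaussian with covariance $(\Sigma-\diag(s_k))\otimes I_d$. The identity remains valid if a multiple of Lebesgue measure is subtracted from $\mu$, and it may be differentiated in the $u_k$.

\subsection{Proof of Theorem \ref{thm:floor}}\label{app:floor}
By \eqref{norm}, $\C=\tau3^{-d/2}N(K_3)/N(S_3)$. Let $X\sim\mu$, $U=X+\xi$ and $V=U+\xi'$, where $X,\xi,\xi'$ are independent and $\xi,\xi'\sim N(0,I_d/3)$. Then $U$ has density $f$ and $V$ has density $f_{2/3}$. Also $\E[f(V)\mid U]=f_{2/3}(U)$ and $\E[f(V)\mid X]=f_1(X)$. With \eqref{cliquestar}, it follows that
\begin{align*}
\E f(U)^2&=N(K_3),\\
\E f(U)f(V)&=\int f^2f_{2/3}=\E f(V)^2,\\
\E f(V)f_1(X)&=\E f_1(X)^2=N(S_3).
\end{align*}
Hence
\begin{equation}\label{sos}
N(K_3)-N(S_3)=\E\{f(U)-f(V)\}^2+\E\{f(V)-f_1(X)\}^2.
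\end{equation}
The first term is positive, because $f$ is continuous and not constant, and $(U,V)$ has a positive density. \qed

\medskip
From now on we write $\Phi=N(K_3)=\int f^3$. Both sides of \eqref{sos} equal $\eps\Phi$.

\subsection{Proof of Theorem \ref{thm:higher}}\label{app:higher}
Inequality \eqref{higher} says that $N(H)\le N(F)$.

\paragraph{Complete graphs.} Since $L_H\preceq L_{K_v}\preceq vI_v$, we have $L_H^++J\succeq I_v/v$. Lemma \ref{lem:rep}, \eqref{split} and H\"older's inequality give
\begin{equation}\label{holder}
N(H)=\E\int\prod_kf_{1/v}(u+\eta_k)\,du\le\int f_{1/v}^{\,v}=N(K_v).
\end{equation}

\paragraph{Cycles.} We may assume that $H$ is a path. With $x_{v+1}=x_1$, let
\[
W(b_1,\dots,b_v)=\int\prod_{i=1}^vg_1(x_{i+1}-x_i-b_i)\,d\mu^{\otimes v}.
\]
Put $\psi_x=g_{1/2}(\cdot-x)$, and consider the positive trace-class operator $\mathsf T=\int\langle\psi_x,\cdot\rangle\psi_x\,\mu(dx)$ on $L^2(\R^d)$. Let $\mathsf U_b$ be the translation that takes $\psi_y$ to $\psi_{y-b}$. It is unitary, and $\langle\psi_x,\mathsf U_b\psi_y\rangle=g_1(y-x-b)$. H\"older's inequality for Schatten norms gives
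\[
W(b_1,\dots,b_v)=\tr(\mathsf T\mathsf U_{b_1}\cdots\mathsf T\mathsf U_{b_v})\le\tr\mathsf T^v=W(0).
\]
The increments $x_{i+1}-x_i$ sum to zero, so completing the square yields
\[
W(0,\dots,0,h)=e^{-|h|^2/(2v)}\,W\!\left(-\tfrac hv,\dots,-\tfrac hv,h-\tfrac hv\right)\le e^{-|h|^2/(2v)}W(0).
\]
Integrating over $h$ gives $N(H)\le(2\pi v)^{d/2}W(0)=N(F)$.

\paragraph{Sharpness.} For normal positions, $t(H)=\tau^{e(H)}\det(I_v+\gamma L_H)^{-d/2}$ for every motif. The nonzero eigenvalues of $L_H$ have product $v\kappa(H)$, so the determinant is asymptotic to $\gamma^{v-1}v\kappa(H)$. \qed

\subsection{Proof of Theorem \ref{thm:stab}(a)}\label{app:stab}
Here $c$ denotes a positive constant that depends only on $d$ and $v$, and may change from line to line. Let $\omega$ be the probability density on $\R^d$ proportional to $(1+|h|)^{-d-3}$. We measure the oscillation and the size of $f$ near $u$ by
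\[
B(u)=\int\omega(h)\,|f(u+h)-f(u)|\,dh,\qquad A(u)=f(u)+B(u).
\]
The first lemma says that small excess clustering forces small oscillation.

\begin{lemma}\label{lem:osc}
We have $A\le c\Lambda$, $\int A^3\le c\Phi$ and $\int AB^2\le c\,\eps\Phi$.
\end{lemma}
\begin{proof}
The first two bounds follow from $A\le2f+\omega*f$. For the third, put
\[
Q(h)=\int\{f(u)+f(u+h)\}\{f(u)-f(u+h)\}^2\,du.
\]
For $\xi\sim N(0,I_d/3)$, symmetry and \eqref{sos} give $\E Q(\xi)=2\E\{f(U)-f(V)\}^2\le2\eps\Phi$.

For $a\ge b\ge0$ we have
\begin{equation}\label{elem}
a^{1/2}(a-b)\le a^{3/2}-b^{3/2}\le\tfrac32a^{1/2}(a-b).
\end{equation}
Thus $Q(h)$ lies between two constant multiples of $\|f^{3/2}-f^{3/2}(\cdot+h)\|_2^2$. Moreover, for all $h,k\in\R^d$,
\[
1-\cos(h\cdot k)\le c(1+|h|^2)(1-e^{-|k|^2/6})=c(1+|h|^2)\,\E\{1-\cos(\xi\cdot k)\}.
\]
Plancherel's theorem now gives $Q(h)\le c(1+|h|^2)\eps\Phi$ for every $h$. By Jensen's inequality, both $\int fB^2$ and $\int B^3$ are at most $\int\omega Q$. This is at most $c\,\eps\Phi$, because $\omega$ has a finite second moment.
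\end{proof}

The second lemma transfers this information to finer scales. Let $\sigma_u$ be the signed measure $\mu(dx)-f(u)\,dx$.

\begin{lemma}\label{lem:back}
Let $\partial$ be the identity or a first-order partial derivative. For $0<\delta\le s\le1/3$ and $u,y\in\R^d$,
\[
|(\partial g_s*\sigma_u)(u+y)|\le c\,\delta^{-c}(1+|y|)^{d+3}\,A(u)^{1-3(s-\delta)}B(u)^{3(s-\delta)}.
\]
\end{lemma}
\begin{proof}
Define $g_\zeta(x)=(2\pi\zeta)^{-d/2}e^{-|x|^2/(2\zeta)}$ for complex $\zeta$ with $\Re\zeta>0$. The function
\[
\Psi(\zeta)=(\partial g_\zeta*\sigma_u)(u+y)
\]
is analytic in this half-plane. If $\delta\le\Re\zeta\le1$, then $|\zeta|\ge\delta$ and $\Re(1/\zeta)\ge\delta/|\zeta|^2$. Hence $|\partial g_\zeta(x)|\le c\,\delta^{-c}|1+\zeta|^c\,\omega(x)$.

We also have $\omega(x+y)\le(1+|y|)^{d+3}\omega(x)$. This implies $\omega\le c\,\omega*g_{1/3}$, and therefore
\[
(\omega*|\sigma_u|)(u)\le c\,(\omega*f)(u)+f(u)\le cA(u).
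\]
Throughout the strip $\delta\le\Re\zeta\le\delta+1/3$ we obtain
\[
|\Psi(\zeta)|\le c\,\delta^{-c}|1+\zeta|^c(1+|y|)^{d+3}A(u).
\]
On the right edge of the strip, the semigroup property gives
\[
\Psi(\zeta)=\big(\partial g_{\zeta-1/3}*\{f-f(u)\}\big)(u+y),
\]
so the same bound holds there with $B(u)$ in place of $A(u)$. Apply Hadamard's three-lines theorem to the bounded function $\Psi(\zeta)/(1+\zeta)^c$, at $\zeta=s$.
\end{proof}

The third lemma shows that every set of two or more nodes in a motif receives enough smoothing.

\begin{lemma}\label{lem:res}
Let $0<R\le\min\{R(H),2/3\}$, and let $T$ be a set of $m\ge2$ nodes of $H$. There are numbers $s_k\in(0,1/3]$, $k\in T$, with sum $R$, such that
\[
a^tL_H^+a\ge\sum_{k\in T}s_ka_k^2
\]
for every balanced vector $a$ supported on $T$.
\end{lemma}
\begin{proof}
Let $L$ be the Schur complement of $L_H$ obtained by eliminating the nodes outside $T$. We use the standard facts that $L$ is the Laplacian of a connected graph on $T$ with weights $w_{kl}\ge0$, and that $a^tL^+a=a^tL_H^+a$ for balanced $a$ supported on $T$ (see D\"orfler and Bullo 2013). Put $w_k=\sum_lw_{kl}>0$. Foster's identity
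\[
\sum_{k<l}w_{kl}R_{kl}(H)=\tr(LL^+)=m-1
\]
gives $\sum_kw_k\le2(m-1)/R$. Since $L\preceq2\diag(w_k)$,
\[
a^tL^+a=\max_b\,(2a^tb-b^tLb)\ge\sum_k\frac{a_k^2}{2w_k}.
\]
Let $s_k=\min\{1/(2w_k),1/3\}$, and call $k$ truncated if $1/(2w_k)>1/3$. It suffices to show that $\sum s_k\ge R$, since the $s_k$ can then be scaled down.
\begin{itemize}
\item If no index is truncated, the Cauchy--Schwarz inequality gives
\[
\sum_ks_k\ge\frac{m^2}{2\sum_kw_k}\ge\frac{m^2R}{4(m-1)}\ge R.
\]
\item If exactly one is truncated, then $m\ge3$, because the two $w_k$ are equal when $m=2$. By the same inequality, the other indices contribute at least $(m-1)R/4\ge R/2$. The truncated index contributes $1/3\ge R/2$.
\item If two or more are truncated, they contribute at least $2/3\ge R$. \qedhere
\end{itemize}
\end{proof}

We now combine the lemmas. Put $R=\min\{R(H),2/3\}$, so that $\rho(H)=3R/2$. Let $0<\delta\le\delta_0$ and $\ell=c_0/\delta$. Here $\delta_0$ is sufficiently small and $c_0$ is sufficiently large, both depending only on $v$.

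\paragraph{Interpolation between the star and $H$.} For $0\le x\le1$ let
\[
\Sigma_x=(1-x)L_{S_v}^++xL_H^++\ell J,\qquad
\mathcal N(x)=\int(\Gamma_{\Sigma_x}*\mu^{\otimes v})(u,\dots,u)\,du.
\]
The matrices $\Sigma_x$ are positive definite. By Lemma \ref{lem:rep}, $\mathcal N(0)=N(S_v)$ and $\mathcal N(1)=N(H)$. Differentiating the Gaussian density with respect to its covariance gives
\[
\mathcal N'(x)=\frac12\sum_{i,j}(L_H^+-L_{S_v}^+)_{ij}\,I_{ij},\qquad
I_{ij}=\int(\nabla_i\cdot\nabla_j\Gamma_{\Sigma_x}*\mu^{\otimes v})(u,\dots,u)\,du.
\]
Differentiation under the integral is allowed because, for fixed $\delta$, all these derivatives are bounded by a multiple of one Gaussian density. For each $i$, the sum $\sum_jI_{ij}$ is the integral of a divergence in $u$, so it vanishes. It is therefore enough to bound $I_{ij}$ for $i\ne j$.

\paragraph{Expansion around a constant density.} Fix $i\ne j$ and $u$. In each of the $v$ factors, write $\mu$ as $\sigma_u$ plus $f(u)$ times Lebesgue measure. Integrating coordinate $k$ against Lebesgue measure marginalises the Gaussian density, and gives zero if $k\in\{i,j\}$. The integrand of $I_{ij}$ is thus
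\begin{equation}\label{expand}
\sum_{T\supseteq\{i,j\}}f(u)^{v-|T|}\,\big(\nabla_i\cdot\nabla_j\Gamma_{\Sigma_{x,T}}*\sigma_u^{\otimes T}\big)(u,\dots,u),
\end{equation}
where $\Sigma_{x,T}$ is the principal submatrix indexed by $T$.

Fix $T$. Lemma \ref{lem:res} applies with the same $R$ to both $H$ and $S_v$, since $R(S_v)=1$. A convex combination of the two resulting vectors gives numbers $s_k\le1/3$, with sum $R$, such that $a^t\Sigma_{x,T}a\ge\sum s_ka_k^2$ for balanced $a$. There are finitely many motifs on $v$ nodes, so we may assume that $s_k\ge2\delta_0$.

We claim that $\Sigma_{x,T}\succeq\diag(s_k-\delta)$. Write an arbitrary vector as $a+b$, with $a$ balanced and $b$ constant. The entries of $\Sigma_{x,T}-\ell J$ are bounded independently of $\ell$. The quadratic form of $\Sigma_{x,T}-\diag(s_k-\delta)$ at $a+b$ is therefore at least
\[
\delta|a|^2-2c|a||b|+(\ell-c)|b|^2,
\]
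which is nonnegative when $c_0$ is large enough.

\paragraph{Bounding the terms.} By \eqref{split}, the convolution in \eqref{expand} is a sum of $d$ expressions of the form
\[
\E\prod_{k\in T}(\partial_kg_{s_k-\delta}*\sigma_u)(u+\eta_k).
\]
Each $\partial_k$ is the identity or a first derivative, and the Gaussian vector $\eta$ has variances at most $c/\delta$. Apply Lemma \ref{lem:back} to each factor. The moments of $\eta$ contribute at most $c\,\delta^{-c}$. The total exponent of $B(u)$ is
\[
3\sum_{k\in T}(s_k-2\delta)\ge2p,\qquad\text{where }p=\rho(H)-3v\delta\in(0,1).
\]
Since $B\le A$ and $f\le A$, the absolute value of \eqref{expand} is at most
\[
c\,\delta^{-c}A^{v-2p}B^{2p}=c\,\delta^{-c}A^{v-3}(A^3)^{1-p}(AB^2)^p.
\]
H\"older's inequality and Lemma \ref{lem:osc} give $|I_{ij}|\le c\,\delta^{-c}\Lambda^{v-3}\Phi\,\eps^p$, uniformly in $x$. Choosing $\delta=\delta_0/\log(3/\eps)$ and integrating over $x$, we obtain
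\[
|N(H)-N(S_v)|\le c\,\Lambda^{v-3}\Phi\,\eps^{\rho(H)}\{\log(3/\eps)\}^c.
\]
Finally, \eqref{norm} shows that
\begin{equation}\label{errN}
\mathrm{err}(H)=\tau^{e(H)}(2\pi)^{(v-1)d/2}\kappa(H)^{-d/2}\,|N(H)-N(S_v)|.
\end{equation}
The theorem follows from $\tau^{e(H)}\le\tau^{v-1}$, $\tau\Lambda\le\theta^*$ and $\tau^2\Phi\le c\,t(S_3)$. The last inequality holds because $\C\le\tau$. \qed

\subsection{Proof of Theorem \ref{thm:stab}(b)}\label{app:sharp}
Fix $0<a\le1$ and $k>0$, and put $q=e^{-k^2/2}$. Let $\mu$ have density $p(z)$ proportional to $1+a\cos(kz_1)$ on the cube $[0,\ell]^d$. By Lemma \ref{lem:rep}, $N(H)=\E\int\prod_ip(u+\xi_i)\,du$. Expand the cosines into exponentials and let $\ell\to\infty$. Only the terms with total frequency zero survive, and bounded convergence gives
\[
\ell^{d(v-1)}N(H)\longrightarrow\nu(H)=\sum_{\substack{b\in\{-1,0,1\}^v\\ b\text{ balanced}}}(a/2)^{|b|^2}\,q^{\,b^tL_H^+b}.
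\]
All terms are positive. The same computation for a single edge gives $\ell^d\int f_1\,d\mu\to1+a^2q/2$. Since $\ell^d\Lambda\le2+o(1)$, we have $k^*\le3\bar k$ for large $\ell$. Also,
\[
\nu(K_3)-\nu(S_3)=\tfrac12a^2(3q^{2/3}-2q-q^2),
\]
so $\eps$ has a positive limit $\eps_\infty\le\frac32a^2q^{2/3}$.

We have $(\theta^*)^{v-3}t(S_3)\le(\theta^*)^{v-1}\le c\,\ell^{-d(v-1)}$ for large $\ell$. By \eqref{errN}, it suffices to find a sequence of pairs $(a,q)$ with $\eps_\infty\to0$ and $|\nu(H)-\nu(S_v)|\ge c'\eps_\infty^{\rho(H)}$. For each pair we then take $\ell$ sufficiently large.

\paragraph{The case $R(H)\le2/3$.} Take $a=1$ and let $q\to0$. For the star, $b^tL_{S_v}^+b$ is the number of leaves in the support of $b$, so $\nu(S_v)=1+O(q)$. On the other hand, $\nu(H)\ge1+\frac12q^{R(H)}$. For small $q$ the difference is at least $\frac14q^{R(H)}\ge c'\eps_\infty^{3R(H)/2}$.

\paragraph{The case $R(H)>2/3$.} Fix $q$ and let $a\to0$. Then
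\[
\nu(H)-\nu(S_v)=\frac{a^2}2\sum_{i<j}\left(q^{R_{ij}(H)}-q^{R_{ij}(S_v)}\right)+O(a^4).
\]
Every resistance in the star is $1$ or $2$. If $H$ contains a cycle it has a resistance below $1$. If it is a tree other than a star, it has a resistance of at least $3$. Distinct powers of $q$ are linearly independent, so the sum is nonzero for some $q\in(0,1)$. For this $q$, the absolute difference is at least a constant times $a^2$, and hence at least $c'\eps_\infty$. \qed

\subsection{Proof of Proposition \ref{prop:mix}}\label{app:mix}
For $a_1\ge a_2\ge a_3\ge0$, \eqref{elem} gives
\[
\frac13\sum_ia_i^3-a_1a_2a_3=\frac16\Big(\sum_ia_i\Big)\sum_{i<j}(a_i-a_j)^2
\le a_1(a_1-a_3)^2\le\sum_{i<j}\big(a_i^{3/2}-a_j^{3/2}\big)^2.
\]
The outer expressions are symmetric, so the ordering is immaterial. Apply this with $a_i=f(u+\eta_i)$ in the representation \eqref{holder} of $N(S_3)$. Since $\|\psi(\cdot+h)-\psi\|_2\le|h|\,\|\nabla\psi\|_2$, we obtain
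\[
\eps\Phi\le c\int|\nabla f^{3/2}|^2\le c\Lambda^2\int\frac{|\nabla f|^2}{f}\le c\Lambda^2\sum_{j=1}^G\frac{\pi_j}{1+\gamma_j}.
\]
The last step uses the convexity of Fisher information, which equals $d/(\gamma_j+1/3)$ for the $j$th component of $f$.

Let $p=\min\{1,2/d\}$. Since $\theta^*\ge\theta(m_j)\ge\tau\pi_j(1+\gamma_j)^{-d/2}$,
\[
\sum_j\frac{\pi_j}{1+\gamma_j}\le(\theta^*/\tau)^p\sum_j\pi_j^{1-p}\le(G\theta^*/\tau)^p.
\]
Moreover $\Phi\ge N(S_3)\ge(\int f_1\,d\mu)^2$, so $\Lambda^2/\Phi\le(k^*/\bar k)^2$. This proves the bound.

For sharpness, take $G$ components with equal weights and a common variance $\gamma$, and let the distances between their means tend to infinity. In the limit, $\C$ is given by \eqref{rfr}, $G\theta^*/\tau=(1+\gamma)^{-d/2}$ and $k^*/\bar k\le2^{d/2}$. For $d\ge2$, both sides of the bound then have order $1/(1+\gamma)$. \qed

\subsection{Proof of Proposition \ref{prop:other}}\label{app:other}
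\paragraph{(a)} Put $\tilde r=r\,(r*r)$, $m=\int r$ and $b=\int\tilde r$. The kernel $r(x-y)$ is positive semidefinite. Apply the Cauchy--Schwarz inequality for this kernel to the measures $r(z-y)\,\mu(dy)$ and $r(z-y)\,dy$. This gives
\[
b\,\theta(z)^2\C(z)\ge\{(\tilde r*\mu)(z)\}^2.
\]
Dividing by $\theta(z)$, integrating and using Cauchy--Schwarz again, we find
\[
\C'\ge\frac1b\left(\frac{\E\,\tilde r(Z_1-Z_2)}{\E\,r(Z_1-Z_2)}\right)^2.
\]
It remains to show that the ratio in parentheses is at least $b/m$.

Write $r/m=\int g_s\,w(ds)$ and $(r*r)/m^2=\int g_t\,w_2(dt)$, with probability measures $w$ and $w_2$. Define
\[
\mathcal E(s)=\E\,g_s(Z_1-Z_2),\qquad\chi(s)=\int\{2\pi(s+t)\}^{-d/2}\,w_2(dt).
\]
Both functions are decreasing, the first because $\mathcal E(s)=\|f_{s/2}\|_2^2$. We have $g_sg_t=\{2\pi(s+t)\}^{-d/2}g_{st/(s+t)}$ and $st/(s+t)\le s$. Chebyshev's association inequality therefore gives
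\[
\frac{\E\,\tilde r(Z_1-Z_2)}{m^3}\ge\int\chi\,\mathcal E\,dw\ge\int\chi\,dw\int\mathcal E\,dw=\frac b{m^3}\cdot\frac{\E\,r(Z_1-Z_2)}m.
\]

\paragraph{(b)} Rescale so that $\beta=1$, and first let $a=e^\alpha<1$. Then
\[
r(x)=\sum_{j\ge1}(-1)^{j-1}a^je^{-j|x|},\qquad
e^{-j|x|}=\int_0^\infty e^{-|x|^2/(2s)}\,\frac{je^{-j^2s/2}}{\sqrt{2\pi s}}\,ds.
\]
The series converges absolutely, so (a) applies if $\sum_j(-1)^{j-1}a^jje^{-j^2s/2}\ge0$ for all $s>0$. By Parseval's identity this sum equals
\[
\frac2\pi\int_0^\pi\frac{a\sin y}{1+2a\cos y+a^2}\,\sum_{j\ge1}je^{-j^2s/2}\sin(jy)\,dy.
\]
The first factor is nonnegative. The second is $-\frac12$ times the derivative of
\[
1+2\sum_{j\ge1}q^{j^2}\cos(jy)=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos y+q^{4j-2}),\qquad q=e^{-s/2},
\]
where we used Jacobi's triple product. The product decreases on $[0,\pi]$, so the second factor is also nonnegative. The case $\alpha=0$ follows by letting $\alpha\uparrow0$ in $\C'\ge\C_\infty$, using dominated convergence.

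\paragraph{(c)} Rescale so that $\beta=\alpha\ge1$. As $\alpha\to\infty$, $r$ converges off the unit circle to the indicator of the unit disc, and it is dominated by $e^{1-|x|}$. Hence $\C_\infty$ converges to the probability that two uniform points of the unit disc are within distance one. This probability is $1-3\sqrt3/(4\pi)>0.58$ (Dall and Christensen 2002).

Let $\mu$ be uniform on the points of the lattice $0.8\,\mathbb Z^2$ in a large square. As the square grows, both $\C$ and $\C'$ converge to
\[
\frac{\sum_{x,y}r(x)\,r(y)\,r(x-y)}{\{\sum_xr(x)\}^2},
\]
with sums over the lattice. The unit disc contains five lattice points, and $13$ of their $25$ ordered pairs are within distance one. No lattice point lies on the unit circle, so the ratio tends to $13/25=0.52$ as $\alpha\to\infty$. Taking first $\alpha$ and then the square sufficiently large proves the claim. \qed

\section*{References}
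\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Bogu\~n\'a, M., D. Krioukov, P. Almagro and M. \'A. Serrano (2020). Small worlds and clustering in spatial networks. \emph{Physical Review Research} 2, 023040.

Chung, F. R. K., R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.

Dall, J. and M. Christensen (2002). Random geometric graphs. \emph{Physical Review E} 66, 016121.

D\"orfler, F. and F. Bullo (2013). Kron reduction of graphs with applications to electrical networks. \emph{IEEE Transactions on Circuits and Systems I} 60, 150--163.

Foster, R. M. (1949). The average impedance of an electrical network. In \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)}, 333--340.

Friedrich, T., A. G\"obel, M. Katzmann and L. Schiller (2024). Real-world networks are low-dimensional: theoretical and practical assessment. In \emph{Proceedings of IJCAI 2024}.

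Fr\"ohlich, J., B. Simon and T. Spencer (1976). Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Communications in Mathematical Physics} 50, 79--95.

Handcock, M. S., A. E. Raftery and J. M. Tantrum (2007). Model-based clustering for social networks. \emph{Journal of the Royal Statistical Society A} 170, 301--354.

Hoff, P. D., A. E. Raftery and M. S. Handcock (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association} 97, 1090--1098.

Penrose, M. (2003). \emph{Random Geometric Graphs}. Oxford University Press.

Rastelli, R., N. Friel and A. E. Raftery (2015). Properties of latent variable network models. arXiv:1506.07806.

Uhlenbeck, G. E. and G. W. Ford (1962). The theory of linear graphs with applications to the theory of the virial development of the properties of gases. In \emph{Studies in Statistical Mechanics}, vol.~1. North-Holland.

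Wang, J. and A. L. Smith (2025). Geometric model selection for latent space network models: hypothesis testing via multidimensional scaling and resampling techniques. arXiv:2510.06136.
\endgroup

\end{document}
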